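\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\z}{\bm{z}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Limits of the Approximation Property in Long Range Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite state $N$-player games of Albertini and Dai Pra when, in every configuration, the costs differ from their long range limit by at most $\eta_N\to0$ on average over the players. We prove that: a) if the control cost has quadratic growth and $\eta_N$ decays more slowly than a certain power of $1/N$, there are such games in which \emph{all} $o(\eta_N)$-Nash equilibria reach an arbitrarily prescribed terminal distribution; b) if the limit game is monotone, there always are $\e_N$-Nash equilibria, with no exceptional players, converging to its equilibrium, as soon as $\e_N\gg\eta_N+N^{-1/2}$; c) for asymptotically quadratic control costs, one fine of size $\gg\sqrt N$, charged to at most one player, drives every exact Nash equilibrium to a prescribed configuration with high probability. When both a) and b) apply, the threshold for the Nash error is therefore of order $\eta_N$. We also show that the feedback of the limit game need not be quasi-Nash under this averaged convergence. Our examples are not of two body type, and the fines in a) and c) grow with $N$.
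\end{abstract}

\maketitle

\section{Introduction}

To replace a game with $N$ players by a limit game, one has to say in which sense the costs converge. Let $g^i(\x)$ be the difference, in the configuration $\x=(x_1,\dots,x_N)$, between the cost of player $i$ and the cost predicted by the limit model. The simplest requirement is
\begin{equation}\label{unif}
\max_{\x}\max_i|g^i(\x)|\to0 .
\end{equation}
This is too much to ask for games on random graphs, where it is natural to require only
\begin{equation}\label{aver}
\eta_N:=\max_{\x}\frac1N\sum_{i=1}^N|g^i(\x)|\to0 .
\end{equation}
We call $\eta_N$ the \emph{defect} of the game. Conditions \eqref{unif} and \eqref{aver} are Assumptions 5(a) and 5(b) in the theory of \emph{long range games} of Albertini and Dai Pra \cite{AD}, where each player has a fixed position and controls her jump rates on a finite state space. Their Approximation Theorem states that under \eqref{aver} the feedback of the limit game is $\e_N$-optimal for all but a fraction $\delta_N$ of the players, for some $\e_N,\delta_N\to0$, and that $\delta_N=0$ under \eqref{unif}. They ask for quantitative versions, and suggest that other feedbacks may perform better \cite[Remark 8]{AD}.

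Equilibria with a small exceptional set are common in graphon games, see e.g.\ \cite{Am}. Convergence of closed loop Nash equilibria is known for regular finite state mean field games \cite{BC,CP}, for nondegenerate diffusions \cite{La}, and for several non-exchangeable diffusion models \cite{CJR,Dj}. These results use structural assumptions on the $N$-player costs which \eqref{aver} does not provide. In the opposite direction, trigger strategies can produce \emph{some} equilibria with a wrong limit \cite{DGG,CR}.

Here we ask how small the Nash error can be, under \eqref{aver}, for \emph{any} vector of feedbacks that stays close to the long range equilibrium. Under the convexity and continuity assumptions of \cite{AD} we obtain the following.
\begin{itemize}
\item[a)] Let the control cost have quadratic growth. For an exponent $k$ depending on the limit game, suppose that $\e_N=o(\eta_N)$ and $\delta_N+1/N=o(\eta_N^k)$. Then there are games with defect at most $\eta_N$ in which \emph{every} $\e_N$-$\delta_N$-Nash equilibrium reaches a terminal distribution chosen in advance (Theorem \ref{th:below}).
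\item[b)] Let the limit game be monotone, and let $\e_N\gg\eta_N+N^{-1/2}$. Then all games with defect $\eta_N$ have $\e_N$-Nash equilibria, with $\delta_N=0$, converging to the long range equilibrium (Theorem \ref{th:above}).
\item[c)] Let the control cost be asymptotically quadratic. For exact Nash equilibria, a defect $\eta_N\gg N^{-1/2}$, carried by one player in each configuration, is enough to prescribe the terminal states of all players (Theorem \ref{th:exact}). In a two state model, the exponent $1/2$ is optimal among terminal fines for missing the target.
\item[d)] The Approximation Theorem, as stated in \cite{AD}, fails under \eqref{aver} (Section \ref{ex:one}). This does not affect its versions for \eqref{unif} and for two body interactions.
\end{itemize}
Thus, where a) and b) both apply, the equilibrium of the limit game survives for Nash errors above the order $\eta_N$, while below that order the limit game puts no restriction at all on the terminal distribution.

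Some comments on the methods are in order. Since positions are distinct, they can be used to order the players, and we fine only the \emph{first} player who misses her target. The first player must then comply, hence the second, and so on. This idea is not ours. It is the divide and conquer principle of contract theory \cite{Se,Wi}, it is close to the fines of Abreu and Matsushima \cite{AM}, and it is studied as prioritized enforcement in \cite{KDC}; see also \cite{SDL}. In our setting the plain induction breaks down. No player complies with certainty, everybody reacts to everybody else, and in an approximate equilibrium a player may accept the fine and thereby release all those behind her. For a) we replace the induction by two conflicting estimates on how well the player who is eventually fined can foresee it. For c) we construct an explicit barrier. The proof of b) combines the mixing of strategies through occupation measures \cite{DS}, the principle that few players can be pivotal \cite{AS,La}, and the monotonicity argument of Lasry and Lions \cite{LL}.

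The plan of the paper is the following. Sections 2 and 3 recall the $N$-player game and its limit. Section 4 states the main theorems, Section 5 contains three examples, and Section 6 contains the proofs of the theorems.

\section{The $N$-player game}

Player $i$ has a position $u_i=u_i^N$ in a compact metric space $\U$, and a state $X_i(t)$, $t\in[0,T]$, in a set $\Sigma$ with $d\ge2$ elements. Positions are distinct. A strategy $\alpha^i=(\alpha^i_y(t,\x))_{y\ne x_i}$ is a family of nonnegative jump rates, measurable and integrable on $[0,T]$; the irrelevant rate from a state to itself is omitted. Let $[\x^i,y]$ be $\x$ with $x_i$ replaced by $y$, and set $\Delta^i_y\phi(\x)=\phi([\x^i,y])-\phi(\x)$. Under the strategy vector $\ba$, the process $\X_t=(X_i(t))_i$ has generator
\[
\mathcal L_t=\sum_{i=1}^N\alpha^i\cdot\Delta^i .
\]
As in \cite{AD}, it is driven by independent Poisson random measures $\mathcal N_i$, one for each player; its filtration is $(\F_t)$. The initial states are independent and $X_i(0)$ has law $m_0(u_i)$, where $m_0:\U\to P(\Sigma)$ is continuous. With
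\[
m^N_{\x}=\frac1N\sum_j\delta_{(u_j,x_j)},\qquad m^{N,i}_{\x}=\frac1{N-1}\sum_{j\ne i}\delta_{(u_j,x_j)},
\]
the cost of player $i$ is
\[
J_i(\ba)=\E\Big[\int_0^T\big[L(X_i(t),\alpha^i(t,\X_t),u_i)+F_N(X_i(t),m^{N,i}_{\X_t},u_i)\big]dt+G_N(X_i(T),m^{N,i}_{\X_T},u_i)\Big].
\]

\begin{defn}
The \emph{regret} of player $i$ is $R_i=J_i(\ba)-\inf_\beta J_i([\ba^{-i};\beta])$. We say that $\ba$ is an $\e$-$\delta$-Nash equilibrium if $R_i\le\e$ for at least $N(1-\delta)$ players. It is an $\e$-Nash equilibrium if $\delta=0$, and a Nash equilibrium if $\e=\delta=0$.
\end{defn}

Under Assumption 1 below Nash equilibria always exist (Section \ref{sec:prel}), so statements about all equilibria are not empty.

\section{The long range game}

We assume throughout that $\frac1N\sum_i\delta_{u_i}\to\mu$ weakly, and we write $\Pm$ for the compact set of probabilities on $\U\times\Sigma$ with first marginal $\mu$. The limit game has costs $L,F,G$. Assumptions 1--4 are those of \cite{AD}.

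\medskip\noindent
\emph{Assumption 1}. $L(x,a,u)$ is differentiable in $a$, $L$ and $\nabla_aL$ are continuous in $u$, and for some $\gamma>0$
\[
L(x,a',u)\ge L(x,a,u)+\nabla_aL(x,a,u)\cdot(a'-a)+\gamma|a'-a|^2 .
\]

\noindent
\emph{Assumption 2}. $F$ and $G$ are bounded, and their restrictions to $\Sigma\times\Pm\times\U$ are continuous.

\medskip\noindent
\emph{Assumption 3}. For $Q=F,G$ and $m,\tilde m\in\Pm$, $\int[Q(x,m,u)-Q(x,\tilde m,u)](m-\tilde m)(du,dx)\ge0$.

\medskip\noindent
\emph{Assumption 4}. For $Q=F,G$, if $m_n\to m\in\Pm$ weakly then $Q(x,m_n,u)\to Q(x,m,u)$ uniformly in $u$.

\medskip
By Assumption 1, $L\ge\frac\gamma2|a|^2-C$, and $L$ is bounded when $a$ is bounded. The minimizer $a^*(x,p,u)$ of $a\cdot p+L(x,a,u)$ over $a\ge0$ is continuous in $u$ and $\gamma^{-1}$-Lipschitz in $p$ \cite[Lemma 14]{AD}. An \emph{equilibrium} of the long range game is a pair $(V,m)$ such that
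\begin{equation}\label{HJBlim}
\partial_tV(t,x,u)+\min_{a\ge0}\big[a\cdot\nabla V(t,x,u)+L(x,a,u)\big]+F(x,m(t),u)=0,\qquad V(T,x,u)=G(x,m(T),u),
\end{equation}
where $\nabla V(t,x,u)=(V(t,y,u)-V(t,x,u))_{y\ne x}$, and $m(t)(du,x)=m_x(t,u)\mu(du)$. Here $m(t,u)$ is the law at time $t$ of the chain with initial law $m_0(u)$ and rates
\[
\alpha^*(t,x,u)=a^*(x,\nabla V(t,x,u),u).
\]
An equilibrium exists under Assumptions 1--2, and it is unique under Assumptions 1--3 \cite[Theorems 4 and 5]{AD}. The functions $V$, $\alpha^*$ and $m_x$ are bounded, and they are continuous in $u$ by continuous dependence of ODEs on parameters.

To compare the two games, set
\[
f^i(\x)=(F_N-F)(x_i,m^{N,i}_{\x},u_i),\qquad g^i(\x)=(G_N-G)(x_i,m^{N,i}_{\x},u_i).
\]
The \emph{defect} of the $N$-player game is
\[
\eta_N=\max_{\x}\frac1N\sum_i|f^i(\x)|+\max_{\x}\frac1N\sum_i|g^i(\x)| ,
\]
and Assumption 5(b) of \cite{AD} says exactly that $\eta_N\to0$. Since positions are distinct, the triple $(x_i,m^{N,i}_{\x},u_i)$ determines $(i,\x)$. Hence any functions $f^i,g^i$ on $\Sigma^N$ come from some $F_N,G_N$. Only finitely many values are prescribed, so $F_N-F$ and $G_N-G$ can be taken continuous.

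The lower bounds need one of the following growth conditions. The first implies the second.

\medskip\noindent
\emph{Assumption 6(a)}. $|\nabla_aL(x,a,u)-a|$ is bounded.

\medskip\noindent
\emph{Assumption 6(b)}. $|\nabla_aL(x,a,u)|/(1+|a|)$ is bounded.

\medskip
Unless otherwise stated, constants depend only on $d,T,L,\|F\|_\infty,\|G\|_\infty$. The value of $C$ may change from line to line.

\section{The Threshold Theorems}

\begin{thm}\label{th:below}
Suppose Assumptions 1, 2 and 6(b) hold. There are constants $k\ge2$ and $C$ with the following property. For all $N\ge2$, $\eta\in(0,1)$ and $\z\in\Sigma^N$ there is an $N$-player game, with $F_N=F$ and defect at most $\eta$, in which every $\e$-$\delta$-Nash equilibrium satisfies
\begin{equation}\label{eq:below}
\frac1N\sum_{i=1}^N\PP(X_i(T)\ne z_i)\le C\Big(\eta+\frac\e\eta+\frac{\delta+1/N}{\eta^k}\Big).
\end{equation}
\end{thm}

Every $\nu\in\Pm$ is the limit of $m^N_{\z}$ for suitable $\z=\z^N$: split $\U$ into small $\mu$-continuity sets, and assign the states in each of them in the proportions given by $\nu$. For these targets, $m^N_{\X_T}\to\nu$ in probability whenever the right side of \eqref{eq:below} tends to zero.

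\begin{thm}\label{th:above}
Suppose Assumptions 1--4 hold, and let $(V,m)$ be the equilibrium of the long range game. Consider any $N$-player games with defects $\eta_N$, and let $0<\e_N\to0$ satisfy
\[
\frac{\eta_N+N^{-1/2}}{\e_N}\to0 .
\]
Let $Y_i$ be the chain with rates $\alpha^*(\cdot,\cdot,u_i)$, started at $X_i(0)$ and driven by $\mathcal N_i$. Then there are $\e_N$-Nash equilibria for which
\[
\frac1N\sum_{i=1}^N\PP\big(X_i(t)\ne Y_i(t)\text{ for some }t\le T\big)\to0 .
\]
In particular $m^N_{\X_t}\to m(t)$ in probability, for every $t$.
\end{thm}

The two theorems together locate the threshold.

\begin{cor}
Suppose Assumptions 1--4 and 6(b) hold. Let $\e_N\to0$, $\bar\eta_N\to0$ and $N\bar\eta_N^{\,k}\to\infty$.
\begin{itemize}
\item[(i)] If $\e_N/\bar\eta_N\to\infty$, every sequence of games with $\eta_N\le\bar\eta_N$ has $\e_N$-Nash equilibria for which $m^N_{\X_T}\to m(T)$ in probability.
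\item[(ii)] If $\e_N/\bar\eta_N\to0$, for each $\nu\in\Pm$ there is a sequence of games with $\eta_N\le\bar\eta_N$ in which $m^N_{\X_T}\to\nu$ in probability along all $\e_N$-Nash equilibria.
\end{itemize}
\end{cor}

For exact equilibria a much smaller defect is enough.

\begin{thm}\label{th:exact}
Suppose Assumptions 1, 2 and 6(a) hold. Given $\z\in\Sigma^N$ and $B>0$, consider the game with $f^i=0$ and
\begin{equation}\label{fine}
g^i(\x)=B\,\ind\{x_i\ne z_i\text{ and }x_j=z_j\text{ for all }j<i\},
\end{equation}
whose defect is $B/N$. Every Nash equilibrium of this game satisfies $\PP(\X_T\ne\z)\le CN/B^2$.
\end{thm}

\begin{rem}
Given any $\e_N,\delta_N\to0$, the right side of \eqref{eq:below} tends to zero if $\eta\to0$ slowly enough. So Assumption 5(b) alone gives no rate, however smooth the limit game is and whichever feedback is used to approximate its equilibrium.
\end{rem}

\begin{rem}
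We do not claim that the exponent $k$, or the dependence on $\delta$ in \eqref{eq:below}, is optimal. Theorem \ref{th:below} does not need monotonicity, but we prove the matching upper bound only for monotone games.
\end{rem}

\section{Examples}

In this section $\Sigma=\{1,2\}$, $L=a^2/2$, $F_N=F=0$, and all players start in state $1$. The function $G$ depends only on the state, so Assumptions 1--4 and 6(a) hold.

\subsection{The limit feedback need not be quasi-Nash}\label{ex:one}

Let $G=0$, so that $\alpha^*=0$. Let $g^i(\x)=-1$ if $i$ is the only player in state $2$, and $g^i(\x)=0$ otherwise. Then $\eta_N=1/N$. If everybody uses $\alpha^*$, all costs vanish. A player who instead jumps to state $2$ at a constant rate $a$, and then stays there, pays at most
\[
\tfrac12Ta^2-(1-e^{-aT}).
\]
This is negative for small $a$ and does not depend on $N$. So \emph{every} player has regret bounded away from zero, contrary to \cite[Theorem 6]{AD} under Assumption 5(b).

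The proof in \cite{AD} averages over $i$ the errors made along $N$ different deviations, whereas Assumption 5(b) controls the average in one configuration. That step is valid if $|g^i(\x)|$ is replaced in the assumption by $\max_y|g^i([\x^i,y])|$, and likewise for $f^i$. The estimate for two body interactions in \cite[Proposition 11]{AD} is uniform in the player's own state, so it gives this stronger condition.

\subsection{A bounded fine can stop everybody}

Let $G=\ind_{\{x=1\}}$. In the long range equilibrium a player leaves state $1$ at rate $2/(2+T-t)$. Take \eqref{fine} with $B=1$ and $\z=(1,\dots,1)$, so that again $\eta_N=1/N$. Then in every Nash equilibrium nobody moves. Indeed, suppose that players $1,\dots,i-1$ almost surely never jump. The terminal cost of player $i$ is then almost surely $1$. Never jumping costs her exactly $1$, whatever the others do, so her rate must vanish almost surely.

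\subsection{The size $\sqrt N$ is needed}

Let $G=0$. Consider any fines $g^i\ge0$ such that $g^i(\x)=0$ when $x_i=2$, and $\sum_ig^i\le B$. We claim that every Nash equilibrium satisfies
\begin{equation}\label{sqrt}
\frac1N\sum_i\PP(X_i(T)=2)\le\frac{TB}{\sqrt N}.
\end{equation}
Let $v^i\ge0$ be the value function \eqref{HJB} of player $i$. It vanishes when $x_i=2$, and her equilibrium rate is $v^i$ along the trajectory. When $x_i=1$, the operator $\mathcal D=\partial_t+\sum_{j\ne i}\alpha^j\cdot\Delta^j$ satisfies $\mathcal Dv^i=(v^i)^2/2$. By convexity $\mathcal D(v^i)^2\ge(v^i)^3$, while her own jump adds $-(v^i)^3$ to the drift of $(v^i)^2$. Hence $v^i(t,\X_t)^2$ is a submartingale, and
\[
\sum_i\E\,v^i(t,\X_t)^2\le\E\sum_ig^i(\X_T)^2\le B^2 .
\]
Since $\PP(X_i(T)=2)=\E\int_0^Tv^i(t,\X_t)dt$, Cauchy--Schwarz gives \eqref{sqrt}. We do not know the minimal size for perturbations outside this class.

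\section{Proofs}

\subsection{Best replies}\label{sec:prel}

Fix a strategy vector $\ba$, and write $L^i(\x,a)=L(x_i,a,u_i)+F_N(x_i,m^{N,i}_{\x},u_i)$. Consider the system of ODEs
\begin{equation}\label{HJB}
\partial_tv^i+\sum_{j\ne i}\alpha^j\cdot\Delta^jv^i+\min_{a\ge0}\big[a\cdot\Delta^iv^i+L^i(\x,a)\big]=0,\qquad v^i(T,\x)=G_N(x_i,m^{N,i}_{\x},u_i).
\end{equation}
The minimum is locally Lipschitz in $v^i$. Comparison with functions of $t$ alone bounds $|v^i|$ in terms of the costs, uniformly in $\ba$. So there is a unique global solution. By Dynkin's formula, $v^i$ is the value function of player $i$ against $\ba^{-i}$, and $\hat a^i=a^*(x_i,\Delta^iv^i,u_i)$ is a best reply. The same a priori bound applies to the $N$ coupled systems obtained by setting $\alpha^j=\hat a^j$. This gives a Nash equilibrium, as in \cite{GMS}.

The first order conditions read
\begin{equation}\label{foc}
\partial_{a_y}L(x_i,\hat a^i,u_i)+\Delta^i_yv^i\ge0,\quad\text{with equality if }\hat a^i_y>0 .
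\end{equation}
Together with Assumption 1 they give
\begin{equation}\label{r}
r^i:=\alpha^i\cdot\Delta^iv^i+L^i(\x,\alpha^i)-\min_{a\ge0}\big[a\cdot\Delta^iv^i+L^i(\x,a)\big]\ge\gamma|\alpha^i-\hat a^i|^2 .
\end{equation}
We abbreviate $L^i=L^i(\x,\alpha^i(t,\x))$, and a subscript $t$ means evaluation at $(t,\X_t)$. By \eqref{HJB},
\begin{equation}\label{drift}
(\partial_t+\mathcal L_t)v^i=r^i-L^i,\qquad R_i=\E\int_0^Tr^i_t\,dt .
\end{equation}
If $R_i<\infty$, then for every stopping time $\sigma\le T$
\begin{equation}\label{star}
v^i_\sigma+\rho^i_\sigma=\E\Big[\int_\sigma^TL^i_t\,dt+v^i_T\,\Big|\,\F_\sigma\Big],\qquad\text{where }\rho^i_\sigma:=\E\Big[\int_\sigma^Tr^i_t\,dt\,\Big|\,\F_\sigma\Big].
\end{equation}

\subsection{Proof of Theorem \ref{th:below}}

We first study one group of players sharing one fine.

\begin{prop}\label{group}
Under Assumptions 1, 2 and 6(b) there are constants $\kappa\in(0,1/2]$ and $C$ such that the following holds. Suppose that players $1,\dots,n$ have $f^i=0$ and $g^i$ given by \eqref{fine}, with $B\ge1$. Then for every strategy vector of the $N$ players
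\[
\PP\big(X_i(T)\ne z_i\text{ for some }i\le n\big)\le C\Big(\frac n{B^{1+\kappa}}+\frac1B\sum_{i=1}^nR_i\Big).
\]
\end{prop}

\begin{proof}
We may assume that $R_1,\dots,R_n$ are finite and, enlarging $C$, that $B\ge T^{-2}$. Adding constants to $L$ and $G$ does not change regrets, so we may also assume
\begin{equation}\label{norm}
L^i(\x,a)\ge1+\tfrac\gamma2|a|^2,\qquad G\ge0 .
\end{equation}
Let $\iota$ be the first $i\le n$ with $X_i(T)\ne z_i$, with $\iota=\infty$ if there is none. We must bound $\pi=\PP(\iota<\infty)$. Set $s(t)=T-t+1/B$. For $i\le n$ we have $v^i\ge0$, $v^i_T\ge B\ind_{\{\iota=i\}}$, and
\begin{equation}\label{vb}
v^i(t,\x)\le C\ \text{ if }x_i=z_i,\qquad v^i(0,\x)\le C\ \text{ for all }\x .
\end{equation}
The first bound is obtained by not moving. For the second, jump to $z_i$ at rate $2/s(t)$ and then stay there. The probability of not having jumped by time $t$ is $s(t)^2/s(0)^2$, and $L\le C(1+|a|^2)$. So both the expected running cost and the expected fine are at most $C$.

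\smallskip
\emph{Step 1: the fined player rarely has a large value for long.}
If $x_i\ne z_i$, then \eqref{foc} with $y=z_i$, \eqref{vb} and Assumption 6(b) give $v^i\le C(1+|\hat a^i|)$. If $x_i=z_i$ this follows from \eqref{vb} alone. By \eqref{r} and \eqref{norm}, there is $c_0>0$ with $c_0(v^i)^2\le L^i+r^i$. Hence, by \eqref{drift},
\[
(\partial_t+\mathcal L_t)v^i\le2r^i-c_0(v^i)^2 .
\]
For $\kappa>0$ to be chosen, let $Z_t=\min\{B^\kappa,\exp(c_0\int_0^tv^i_{t'}dt')\}$. The drift of $Z_tv^i_t$ is at most $2B^\kappa r^i_t$, so $\E[Z_Tv^i_T]\le C+2B^\kappa R_i$. It follows that
\begin{equation}\label{s1}
\PP\Big(\iota=i,\ c_0\int_0^Tv^i_t\,dt\ge\kappa\log B\Big)\le\frac C{B^{1+\kappa}}+\frac{2R_i}B .
\end{equation}

\emph{Step 2: the fined player rarely leaves her target late.}
Let $t_1=T-B^{-1/2}$, and let $H_i$ be the event that $X_i(t)=z_i$ for some $t\in[t_1,T]$. Let $\sigma$ be the first jump of $X_i$ out of $z_i$ after $t_1$, with $\sigma=\infty$ if there is none. On $H_i\cap\{\iota=i\}$ we have $\sigma\le T$. When $x_i=z_i$, bounding the minimum in \eqref{r} by the value at $a=0$ gives
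\[
\sum_y\alpha^i_y\,v^i(t,[\x^i,y])=\alpha^i\cdot\Delta^iv^i+v^i\sum_y\alpha^i_y\le r^i-L^i+C+C|\alpha^i|\le r^i+C .
\]
By the compensation formula, $\E[v^i_\sigma;\sigma\le T]\le R_i+CB^{-1/2}$. Also $\E[\rho^i_\sigma;\sigma\le T]\le R_i$. So \eqref{star} yields
\begin{equation}\label{s2}
\PP(H_i\cap\{\iota=i\})\le\frac C{B^{3/2}}+\frac{2R_i}B .
\end{equation}

\emph{Step 3: at each time, the fined player often has a large value.}
Fix $t\in[t_1,T)$ and let $q^i=\PP(\iota\ge i\mid\F_t)$, which is nonincreasing in $i$, with $q^1=1$. Let $j\le n$ be the largest index with $q^j\ge1/2$. Then $\PP(\iota\le j\mid\F_t)$ exceeds $1/2$ if $j<n$, and equals $\PP(\iota<\infty\mid\F_t)$ if $j=n$. Therefore
\begin{equation}\label{median}
\PP(\iota<\infty,\ q^\iota\ge1/2)\ge\pi/2 .
\end{equation}

Suppose that $q^i\ge1/2$ and $X_i(t)\ne z_i$. On $\{\iota\ge i\}$, player $i$ is either fined or jumps after time $t$, so one of these two events has conditional probability at least $1/4$. In the first case the right side of \eqref{star} at time $t$ is at least $B/4\ge1/(4s(t))$. In the second case $\E[\int_t^T\sum_y\alpha^i_y\mid\F_t]\ge1/4$, and by \eqref{norm} and Cauchy--Schwarz the right side of \eqref{star} is at least $\gamma/(32d\,s(t))$. So, for a constant $c_1>0$,
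\[
v^i_t+\rho^i_t\ge2c_1/s(t).
\]
If moreover $v^i_t<c_1/s(t)$, then $v^i_t\le\rho^i_t$, and \eqref{star} gives $B\,\PP(\iota=i\mid\F_t)\le2\rho^i_t$. Since $\E\rho^i_t\le R_i$, we obtain
\[
\PP\big(\iota=i,\ q^i\ge1/2,\ v^i_t<c_1/s(t)\big)\le\PP(H_i\cap\{\iota=i\})+\frac{2R_i}B .
\]
Summing over $i$, and using \eqref{s2} and \eqref{median},
\begin{equation}\label{s3}
\PP\big(\iota<\infty,\ v^\iota_t\ge c_1/s(t)\big)\ge\frac\pi2-\mathcal E,\qquad\mathcal E:=\frac{Cn}{B^{3/2}}+\frac4B\sum_{i\le n}R_i .
\end{equation}

\emph{Step 4: conclusion.}
The measure $dt/s(t)$ gives $[t_1,T]$ the mass $\log(1+B^{1/2})\ge\frac12\log B$. Let $S\in[0,1]$ be the proportion of this mass carried by the times at which $v^\iota_t\ge c_1/s(t)$, with $S=0$ if $\iota=\infty$. By \eqref{s3},
\[
\pi/2-\mathcal E\le\E S\le\pi/4+\PP(S\ge1/4).
\]
On $\{S\ge1/4\}$ we have $\int_0^Tv^\iota_t\,dt\ge\frac{c_1}8\log B$. With $\kappa=\min\{1/2,c_0c_1/8\}$, the probability of this event is at most the sum over $i$ of the bounds \eqref{s1}. The proposition follows.
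\end{proof}

We can now prove Theorem \ref{th:below}. Let $k=1+2/\kappa$, $n=\lceil\eta^{-k}\rceil$ and $B=\eta n\ge1$. Form $\lfloor N/n\rfloor$ disjoint groups of $n$ players. In each group, charge the fine $B$ to the first member who misses her target; the remaining players are never fined. The defect is at most $B/n=\eta$.

Consider an $\e$-$\delta$-Nash equilibrium. At most $n+\delta Nn$ players are in no group, or in a group containing a player with regret larger than $\e$. For any other group, Proposition \ref{group} bounds the probability that some member misses her target by
\[
C\Big(\frac1{\eta B^\kappa}+\frac\e\eta\Big)\le C\Big(\eta+\frac\e\eta\Big),
\]
because $B^\kappa\ge\eta^{-(k-1)\kappa}=\eta^{-2}$. Since $n\le2\eta^{-k}$, this proves \eqref{eq:below}. \qed

\subsection{Proof of Theorem \ref{th:above}}

Write $\e=\e_N$, and assume $\e\le1$. Let $\tilde J_i$ be the cost obtained from $J_i$ by replacing $F_N,G_N$ with $F,G$. Against a given $\ba^{-i}$ we consider three strategies for player $i$:
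\begin{itemize}
\item the limit feedback $\beta^{i,1}(t,\x)=\alpha^*(t,x_i,u_i)$;
\item the best reply $\beta^{i,2}$ for the cost $\tilde J_i$, as constructed in Section \ref{sec:prel};
\item the best reply $\beta^{i,3}$ for the true cost $J_i$.
\end{itemize}
The first two are bounded by $C$. All three are bounded by a number $M$ which may depend on the $N$-player game, but not on $\ba$. Under $[\ba^{-i};\beta^{i,l}]$, denote by $\E^{i,l}$ the expectation, by $p^{i,l}_t$ the law of $\X_t$, and by $J^{i,l},\tilde J^{i,l}$ the two costs. Fix a constant $C_0\ge1$ with $|\tilde J^{i,1}-\tilde J^{i,2}|\le C_0$, and let $\theta=\e/(2C_0)$.

\smallskip
\emph{Step 1: construction of the equilibrium.}
Each player mixes the three strategies, giving the third just enough weight to bring her regret down to $\e$. Set
\[
A_i=\theta J^{i,1}+(1-\theta)J^{i,2}-J^{i,3}\ge0,\qquad\lambda_i=1-\frac\e{\max\{A_i,\e\}},
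\]
\[
w^{i,1}=(1-\lambda_i)\theta,\qquad w^{i,2}=(1-\lambda_i)(1-\theta),\qquad w^{i,3}=\lambda_i .
\]
Note that $(1-\lambda_i)A_i\le\e$, with equality if $\lambda_i>0$.

Let $\mathcal K$ be the set of strategy vectors with rates in $[0,M]$. In the weak$^*$ topology of $L^\infty$ it is convex, compact and metrizable. For $\ba\in\mathcal K$, let $\Gamma(\ba)$ be the set of $\bar{\ba}\in\mathcal K$ such that, for all $i,\x$ and a.e.\ $t$,
\[
\Big(\sum_lw^{i,l}p^{i,l}_t(\x)\Big)\bar\alpha^i(t,\x)=\sum_lw^{i,l}p^{i,l}_t(\x)\,\beta^{i,l}(t,\x).
\]
This set is nonempty and convex. Along a convergent sequence in $\mathcal K$, the solutions of \eqref{HJB} are bounded and equi-Lipschitz in $t$. The equation is linear in $\ba$, so every uniform limit point solves the limit equation. By uniqueness, the $\beta^{i,l}$ converge uniformly. The same argument applies to the forward equations for $p^{i,l}$, and then the costs and the weights converge too. So $\Gamma$ has closed graph. By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, a correspondence with closed graph and nonempty convex values, on a nonempty compact convex subset of a locally convex Hausdorff space, has a fixed point.

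From now on $\ba$ is a fixed point of $\Gamma$, and $p_t$ is the law of $\X_t$ under $\ba$. Adding the three forward equations with weights $w^{i,l}$ shows that $\sum_lw^{i,l}p^{i,l}$ solves the forward equation of $\ba$. Thus, for every $i$,
\begin{equation}\label{mix}
p=\sum_lw^{i,l}p^{i,l},\qquad p\,\alpha^i=\sum_lw^{i,l}p^{i,l}\beta^{i,l}.
\end{equation}
By convexity of $L$,
\[
J_i(\ba)\le\sum_lw^{i,l}J^{i,l}=J^{i,3}+(1-\lambda_i)A_i\le J^{i,3}+\e .
\]
So $\ba$ is an $\e$-Nash equilibrium.

\smallskip
\emph{Step 2: the weights $\lambda_i$ are small on average.}
Let
\[
\Xi^{i,l}=\E^{i,l}\Big[\int_0^T|f^i(\X_t)|dt+|g^i(\X_T)|\Big],\qquad e_i=\sum_lw^{i,l}\,\Xi^{i,l}.
\]
By \eqref{mix}, all the $e_i$ are expectations under the same law, so $\frac1N\sum_ie_i\le(T+1)\eta_N$. Since $\tilde J^{i,2}\le\tilde J^{i,3}$,
\[
A_i\le\e/2+\theta\,\Xi^{i,1}+(1-\theta)\Xi^{i,2}+\Xi^{i,3}.
\]
Multiplying by $\lambda_i(1-\lambda_i)$ gives $\lambda_i\e\le\lambda_i\e/2+e_i$. Therefore
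\begin{equation}\label{lam}
\frac1N\sum_i\lambda_i\le\frac{2(T+1)\eta_N}{\e}\to0 .
\end{equation}
In particular the set $\mathcal G=\{i:\lambda_i\le1/2\}$ has $N-o(N)$ elements. Next, $A_i\ge0$ and $L\ge\frac\gamma2|a|^2-C$ give
\[
\E^{i,3}\int_0^T|\beta^{i,3}|^2dt\le C\big(1+\theta\,\Xi^{i,1}+(1-\theta)\Xi^{i,2}+\Xi^{i,3}\big).
\]
For $i\in\mathcal G$ we have $\lambda_i\le1-\lambda_i$. Using also \eqref{mix}, we get
\begin{equation}\label{flux}
\lambda_i\,\E^{i,3}\int_0^T|\beta^{i,3}|dt\le C(\lambda_i+e_i),\qquad\E\int_0^T|\alpha^i|dt\le C(1+e_i),\qquad i\in\mathcal G .
\end{equation}

\emph{Step 3: switching to the limit feedback has little effect on the population.}
We claim that for all $t\in[0,T]$, $x\in\Sigma$ and $\phi:\Sigma^N\to[-1,1]$,
\begin{equation}\label{infl}
\frac1N\sum_{i\in\mathcal G}\Big|\E^{i,1}\big[\ind_{\{X_i(t)=x\}}\phi(\X_t)\big]-m_x(t,u_i)\,\E\phi(\X_t)\Big|\le\frac C{\theta\sqrt N}.
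\end{equation}
Let $h$ solve $(\partial_s+\mathcal L_s)h=0$ on $[0,t]$, with $h(t,\cdot)=\phi-\E\phi(\X_t)$. Then $h(s,\X_s)$ is a centered martingale, and
\begin{equation}\label{qv}
\E\,h(0,\X_0)^2+\sum_i\E\int_0^t\sum_y\alpha^i_y(\Delta^i_yh)^2ds=\operatorname{Var}\phi(\X_t)\le1 .
\end{equation}
Let $\chi_i(s,y)$ be the probability that the chain with rates $\beta^{i,1}$, started from $y$ at time $s$, is in $x$ at time $t$. The $i$-th term of \eqref{infl} is $|\E^{i,1}[\chi_i(t,X_i(t))h(t,\X_t)]|$. Under $[\ba^{-i};\beta^{i,1}]$, the product $\chi_i(s,x_i)h(s,\x)$ has drift
\[
\sum_y\big[\beta^{i,1}_y\chi_i(s,y)-\alpha^i_y\chi_i(s,x_i)\big]\Delta^i_yh .
\]
For $i\in\mathcal G$ we have $w^{i,1}\ge\theta/2$, so \eqref{mix} gives $p^{i,1}(\beta^{i,1}_y+\alpha^i_y)\le\frac4\theta\,p\,\alpha^i_y$. Hence the $i$-th term is at most
\[
\big|\E[\chi_i(0,X_i(0))h(0,\X_0)]\big|+\frac4\theta\,\E\int_0^t\sum_y\alpha^i_y|\Delta^i_yh|\,ds .
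\]
The variables $\chi_i(0,X_i(0))\in[0,1]$ are independent, and $h(0,\X_0)$ is centered. By Bessel's inequality and \eqref{qv}, the squares of the first summands add up to at most $1$. By Cauchy--Schwarz, \eqref{flux} and \eqref{qv}, the second summands add up to at most $C\sqrt N/\theta$. This proves \eqref{infl}, whose right side tends to zero by the hypothesis on $\e_N$.

\smallskip
\emph{Step 4: monotonicity.}
Let $D_i=\E^{i,2}\int_0^T|\beta^{i,2}-\beta^{i,1}|^2dt$. Let $\bar J^{i,l}$ be obtained from $\tilde J^{i,l}$ by replacing the empirical measure with $m(t)$. Dynkin's formula for $V(t,X_i(t),u_i)$, with \eqref{HJBlim} and the inequality in \eqref{r}, gives $\bar J^{i,2}-\bar J^{i,1}\ge\gamma D_i$. Since $\tilde J^{i,2}\le\tilde J^{i,1}$,
\begin{equation}\label{LL}
\gamma D_i\le(\tilde J^{i,1}-\bar J^{i,1})-(\tilde J^{i,2}-\bar J^{i,2}).
\end{equation}

Fix a metric for weak convergence, and let $\tilde m_{\x}$ be a point of $\Pm$ nearest to $m^N_{\x}$. Any sequence of pairs $(i,\x)$, with $N\to\infty$, has a subsequence along which $m^N_{\x}$, $m^{N,i}_{\x}$ and $\tilde m_{\x}$ converge to the same element of $\Pm$. So, by Assumption 4, we may replace $m^{N,i}_{\x}$ by $\tilde m_{\x}$ in $F$ and $G$ with a uniform error $o(1)$. Set
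\[
\Psi_t(y,\x,u)=F(y,\tilde m_{\x},u)-F(y,m(t),u).
\]
Up to $o(1)$, the contribution of $F$ to \eqref{LL} is $\int_0^T(\E^{i,1}-\E^{i,2})\Psi_t(X_i(t),\X_t,u_i)\,dt$. By Assumption 2, the functions $\Psi_t(y,\x,\cdot)$ are bounded and equicontinuous, uniformly in $N$ and $\x$.

Fix $t$. Replace $u_i$ in $\Psi_t$ by the nearest point of a finite net of $\U$, apply \eqref{infl} to the finitely many resulting functions of $\x$, and let first $N\to\infty$ and then the mesh tend to zero. Since $m_y(t,\cdot)$ is continuous, this gives
\begin{align*}
\frac1N\sum_i\E^{i,1}\Psi_t(X_i(t),\X_t,u_i)&=\frac1N\sum_i\sum_ym_y(t,u_i)\,\E\Psi_t(y,\X_t,u_i)+o(1)\\
&=\E\int\Psi_t(y,\X_t,u)\,m(t)(du,dy)+o(1).
\end{align*}
On the other hand $\|p^{i,2}_t-p_t\|_1\le2(\lambda_i+\theta)$ by \eqref{mix}. So, by \eqref{lam} and equicontinuity,
\begin{align*}
\frac1N\sum_i\E^{i,2}\Psi_t(X_i(t),\X_t,u_i)&=\E\int\Psi_t(y,\X_t,u)\,m^N_{\X_t}(du,dy)+o(1)\\
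&=\E\int\Psi_t(y,\X_t,u)\,\tilde m_{\X_t}(du,dy)+o(1).
\end{align*}
By Assumption 3, the first average minus the second is at most $o(1)$. The same holds for $G$. By dominated convergence in $t$, \eqref{LL} gives $\frac1N\sum_iD_i\to0$.

\smallskip
\emph{Step 5: coupling.}
As long as $X_i$ and $Y_i$ agree, they separate at rate $\sum_y|\alpha^i_y-\beta^{i,1}_y|$. So for $i\in\mathcal G$, by \eqref{mix} and \eqref{flux}, the probability that they ever differ is at most
\[
C\,\E\int_0^T|\alpha^i-\beta^{i,1}|dt\le C\sum_lw^{i,l}\,\E^{i,l}\int_0^T|\beta^{i,l}-\beta^{i,1}|dt\le C\big(\sqrt{D_i}+\lambda_i+e_i\big).
\]
The average of the right side tends to zero, which proves the first assertion. The second follows from the law of large numbers, since the $Y_i(t)$ are independent with laws $m(t,u_i)$, and $m(t,\cdot)$ is continuous. \qed

\subsection{Proof of Theorem \ref{th:exact}}

We may assume that $B^2/N$, and hence $B$, exceeds a large constant, since otherwise there is nothing to prove. Add constants to $L$ and $G$ so that $G\ge0$ and $L^i(\x,a)\ge\frac12(|a|-C)_+^2$; this is possible by Assumption 6(a). Then $v^j\ge0$, and $v^j\le C$ when $x_j=z_j$. By \eqref{foc} and Assumption 6(a), there is a constant $K\ge1$ such that
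\begin{align}
\hat a^j_{z_j}(t,\x)&\ge v^j(t,\x)-K&&\text{if }x_j\ne z_j,\label{in}\\
\hat a^j_y(t,\x)&\le\big(K-v^j(t,[\x^j,y])\big)_+&&\text{if }x_j=z_j,\label{out}\\
L^j(\x,a)-a_y\psi&\ge-\tfrac12\psi^2-K\psi&&\text{for all }a,\ y\text{ and }\psi\ge0 .\label{ham}
\end{align}

Fix a Nash equilibrium, and call $(t,\x)$ \emph{reached} if $\PP(\X_t=\x)>0$. For a.e.\ $t$ the following two facts hold at all reached points. First, $\alpha^j=\hat a^j$ for all $j$, by \eqref{r} and \eqref{drift}. Second, every jump with positive rate leads to a reached point. Indeed, the derivative of $t\mapsto\PP(\X_t=\x')$ vanishes a.e.\ on the zero set of this function, and there it equals the incoming flux.

\smallskip
\emph{Step 1: the barrier.}
A dot denotes the derivative with respect to $\tau=T-t$. Let
\[
\zeta(W)=\frac W{W+1}\Big(1-\frac1{\sqrt{1+W/2}}\Big),\qquad W\ge1 .
\]
This function is increasing, $0<\zeta(W)\le W/(W+4)$, and $1-\zeta(W)\le CW^{-1/2}$. Define $\Lambda(\tau)$ and $W(\tau)$ by
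\[
\dot\Lambda=-\tfrac12\Lambda^2-K\Lambda,\quad\Lambda(0)=B;\qquad\frac{\dot W}W=\omega:=\tfrac12\big(\Lambda\zeta(W)-K-1\big),\quad W(0)=1 .
\]
The function $1/\Lambda$ solves a linear equation, and $\tau/2\le1/\Lambda\le e^{K\tau}(1/B+\tau/2)$. So there is a constant $\tau_*\in(0,T]$ such that, for large $B$, $\Lambda\ge2(K+1)/\zeta(1)$ on $[0,\tau_*]$. From now on we work on this interval. There $\omega\ge\Lambda\zeta(1)/4$, so $W$ is increasing in $\tau$. Moreover
\[
\frac d{d\tau}\log(\Lambda W)=-\frac\Lambda2(1-\zeta(W))-\frac{3K+1}2,\qquad\int_0^{\tau_*}\Lambda(1-\zeta(W))\,d\tau\le\frac4{\zeta(1)}\int_1^\infty\frac{1-\zeta(w)}w\,dw<\infty .
\]
Hence, for a constant $c_2>0$,
\begin{equation}\label{LW}
\Lambda W\ge c_2B,\qquad W(\tau_*)\ge c_2\tau_*B/2 .
\end{equation}

Let $n_i(\x)$ be the number of $j<i$ with $x_j\ne z_j$, and set
\[
\xi_i=\Big(1-\frac i{2N}\Big)W^2-n_i(\x),\qquad\Phi(\xi)=\frac{\xi_+}{\xi_++W},\qquad\psi_i=\Lambda\,\Phi(\xi_i).
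\]
Note that $\psi_i$ does not depend on $x_i$.

\smallskip
\emph{Step 2: $v^i\ge\psi_i$ at every reached point with $x_i\ne z_i$.}
We argue by induction on $i$. Assume the claim for all $j<i$, and let $U=\ind_{\{x_i\ne z_i\}}\psi_i$. At time $T$ we have $\xi_i>0$ only if $n_i=0$, so $U\le g^i\le v^i$. By \eqref{star} with $\rho^i=0$, it is enough to show that
\begin{equation}\label{sub}
(\partial_t+\mathcal L_t)U+L^i\ge0
\end{equation}
at reached points, for a.e.\ $t$. Where $U=0$ this is clear, because $U\ge0$ and $L^i\ge0$. So suppose $x_i\ne z_i$ and $\xi:=\xi_i>0$, and write $n=n_i$. Note that $\xi+n\ge W^2/2$. Let $D^-$ and $D^+$ be the rates at which $n_i$ decreases and increases.

The $n$ players $j<i$ who are off target have $n_j=0,\dots,n-1$, and $\xi_j\ge\xi+n-n_j$. The mean of the increasing function $\Phi$ on $[0,\xi+n]$ is $1-\frac1b\log(1+b)$, where $b=(\xi+n)/W\ge W/2$. Since $\frac1b\log(1+b)\le(1+b)^{-1/2}$, the induction hypothesis and \eqref{in} give
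\[
D^-\ge\sum_{l=1}^n\big(\Lambda\Phi(\xi+l)-K\big)\ge n\Big[\Lambda\Big(1-\frac1{\sqrt{1+W/2}}\Big)-K\Big].
\]
Put $Q=W/(\xi+W)^2$. As $\Phi(\xi+1)-\Phi(\xi)\ge Q\,W/(W+1)$, we get
\begin{equation}\label{gain}
D^-\big[\Phi(\xi+1)-\Phi(\xi)\big]\ge Q\,n\,(\Lambda\zeta(W)-K).
\end{equation}

By \eqref{out} and the induction hypothesis, a player $j<i$ leaves her target at rate at most $dK$, and only if $\psi_j<K$. This requires $\xi_j<\xi_*:=2KW/\Lambda$, and we have $\xi_*\le W$. But $\xi_j\ge\xi+(i-j)W^2/(2N)$. So there are at most $2N\xi_*/W^2$ such players, and there are none unless $\xi<\xi_*$. In that case $\Phi(\xi)\le2Q\xi_*$. Therefore
\begin{equation}\label{loss}
D^+\big[\Phi(\xi)-\Phi(\xi-1)\big]\le dK\,\frac{2N\xi_*}{W^2}\,2Q\xi_*=Q\,\frac{16dK^3N}{\Lambda^2}\le Q\,\frac{W^2}2\le Q(\xi+n),
\end{equation}
where we used \eqref{LW} and the fact that $B^2/N$ is large.

Finally, $\dot\xi=2\omega(\xi+n)$ and $\Phi(1-\Phi)=Q\xi$, so a direct computation gives
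\[
\partial_t\psi_i-\tfrac12\psi_i^2-K\psi_i=\Lambda Q\big[\tfrac12\Lambda\xi-\omega\xi-2\omega n\big].
\]
Combining this with \eqref{ham}, \eqref{gain} and \eqref{loss}, the left side of \eqref{sub} is at least
\[
\Lambda Q\Big[\xi\big(\tfrac12\Lambda-\omega-1\big)+n\big(\Lambda\zeta(W)-K-1-2\omega\big)\Big]=\tfrac12\Lambda Q\,\xi\big[\Lambda(1-\zeta(W))+K-1\big]\ge0 .
\]
This completes the induction.

\smallskip
\emph{Step 3: conclusion.}
Let $n(t)$ be the total number of players off target at time $t$, and let $Z_t=n(t)/W(T-t)^2$ for $t\ge T-\tau_*$. As long as $Z_t<1/4$, every player has $\xi_j\ge W^2/4$, so that
\[
\psi_j\ge\Lambda\frac W{W+4}\ge\Lambda\zeta(W)>K .
\]
By Step 2, \eqref{in} and \eqref{out}, nobody then leaves her target, and $n(t)$ decreases at rate at least $n(t)(\Lambda\zeta(W)-K)\ge2\omega n(t)$. Hence $Z$, stopped when it first reaches $[1/4,\infty)$, is a supermartingale. If $\X_T\ne\z$ then $Z_T\ge1$. So, by \eqref{LW},
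\[
\PP(\X_T\ne\z)\le4\,\E Z_{T-\tau_*}\le\frac{4N}{W(\tau_*)^2}\le\frac{CN}{B^2},
\]
as claimed. \qed

\end{document}
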